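# Minimax Rates and the Optimal Contrast for Gaussian Contrastive Functional PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive functional principal component analysis (CFPCA) estimates components that are present in $N$ foreground curves and absent from $M$ background curves. For curves observed at $n$ points, Zhang and Li (2025) state the error bound $O(N^{-1/2}+M^{-1/2}+n^{-1/2})$ and recommend the contrast parameter $\alpha=1$. We determine how far this can be improved for Gaussian curves of Sobolev smoothness $\beta>1/2$, observed with homoscedastic noise on a common regular grid. We prove matching minimax bounds, in probability, for the foreground-specific subspace when the number of shared components is between $2$ and $M/4$, or at least $2M$. If specific and shared components are orthogonal, as in their model, the optimal error can be polynomially smaller than $N^{-1/2}$. With an unrestricted number of shared components, it is the product $N^{-1/2}M^{-\beta}$ for noiseless curves on a fine enough grid. It is $N^{-(3\beta+1)/(4\beta+2)}$ for unit noise, $N=M=n$ and $\beta\ge1$. Roughness-penalized CFPCA, tuned to the parameters of the model class, attains these rates. In the second case the tuning is $\alpha=\sqrt N$, whereas $\alpha=1$ cannot beat $N^{-1/2}$. Without orthogonality, we show that $N^{-1/2}+M^{-1/2}$ cannot be improved.

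## Introduction

Functional principal component analysis (FPCA) summarizes a sample of curves by a few eigenfunctions, and its statistical limits are well understood. On a common grid, the minimax squared error is of order $N^{-1}+n^{-2\beta}$ for $\beta$-Hölder covariance kernels with separated eigenvalues (Belhakem et al. 2025; Bourarach et al. 2026). Random designs are treated by Hall, Müller, and Wang (2006) and Yan and Yao (2026). In these results the error never falls below order $N^{-1/2}$, however densely each curve is measured.

Many studies also collect a background, or control, sample and ask which components occur only in the foreground. Contrastive PCA (Abid et al. 2017) answers this question with the leading eigenvectors of $C_x-\alpha C_y$, where $C_x$ and $C_y$ are the two covariances. Zhang and Li (2025) extend the method to curves. Building on Severson, Ghosh, and Ng (2019), they propose a latent model in which foreground-specific and shared curves are orthogonal. Their analysis treats the background sample as a second source of error, of size $M^{-1/2}$, and they leave the tuning of $\alpha$ as an open problem.

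Related orthogonal models have been studied for vectors. Shi and Al Kontar (2024) give a minimax lower bound for the combined error in the shared and specific subspaces. Yoon et al. (2026) derive high-dimensional limits and an optimal weight for pooling estimates of the shared subspace. Abid et al. (2017) note that $\alpha=\infty$ amounts to projecting out the background, and Golkar et al. (2022) observe empirically that contrasts larger than the model suggests often work better. We know of no earlier minimax rate for the foreground-specific curves alone, and of no rate-optimal choice of $\alpha$.

We obtain both for Gaussian curves. The main finding is that the background sample can remove most of the sampling error of the foreground. Three things limit how much it removes: the measurement noise, the number of controls, and any departure from orthogonality, including the departure caused by the grid. We give a lower bound for each and show that penalized CFPCA meets all three.

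An informal example shows the mechanism. Take noiseless curves $x_i=a_iw+z_i$ and $y_j=z_j'$, where $w$ is orthogonal to the shared parts $z_i,z_j'$. If the shared parts are small, the error of FPCA is approximately $N^{-1}\sum_i a_iz_i$. This error is itself a background curve, multiplied by $N^{-1/2}$. Regressing it on the controls removes most of it and leaves $w$ unchanged. CFPCA with a large contrast performs a ridge version of this regression, with penalty about $1/\alpha$.

The Method section defines the model and the estimator, and Theory states the three results. Examples evaluates the rate in five settings, and Discussion lists what remains open. All proofs are in the Supplement.

## Method

Let $\phi_0=1$ and $\phi_k(t)=\sqrt2\cos(\pi kt)$ on $[0,1]$. For $\beta>1/2$, define

$$\|f\|_\beta^2=\sum_{k\ge0}(k+1)^{2\beta}\langle f,\phi_k\rangle^2,\qquad q=\frac{2\beta}{2\beta+1}.$$

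The foreground and background curves are

$$x_i=\sum_{l=1}^La_{il}w_l+z_i\quad(i\le N),\qquad y_j=z_j'\quad(j\le M).\tag{1}$$

Each curve is observed at $t_k=(k-\frac12)/n$, $k=1,\dots,n$, with independent $\mathcal N(0,\sigma^2)$ errors, where $0\le\sigma\le1$. The target is the orthogonal projector $P$ onto $\operatorname{span}(w_1,\dots,w_L)$.

For $2\le K\le\infty$ and $0\le\rho\le B$, let $\mathcal P(K,\rho)$ be the set of laws satisfying the following conditions.

- **(A1)** The $w_l$ are orthonormal, and $a_{il}\sim\mathcal N(0,\lambda_l)$ with $\lambda_l\ge1$. The curves $z_i,z_j'$ are centered Gaussian with a common covariance operator of rank at most $K$. All these variables are independent.
- **(A2)** $\mathbb E\|x_1\|_\beta^2\le B$.
- **(A3)** $\mathbb E\|Pz_1\|^2\le\rho$.

We call $\rho$ the *overlap*. The case $\rho=0$ is the Gaussian version of the latent model of Zhang and Li (2025, Equations 5), with $K$ shared components. When $\rho=B$, condition (A3) is vacuous. The shared variances may exceed the $\lambda_l$ or coincide with them.

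Let $\mathcal H_n=\operatorname{span}(\phi_0,\dots,\phi_{n-1})$, and let $I_nf\in\mathcal H_n$ interpolate $f$ on the grid. These basis functions are also orthonormal for the inner product $n^{-1}\sum_kf(t_k)g(t_k)$. The interpolated data are therefore

$$X_i=I_nx_i+\xi_i,\qquad Y_j=I_ny_j+\xi_j',$$

where $\xi_i,\xi_j'\sim\mathcal N(0,\tau I)$ on $\mathcal H_n$ and $\tau=\sigma^2/n$.

**Algorithm 1: Penalized CFPCA**

1. **Input** the interpolated curves, a contrast $\alpha\ge1$, a penalty weight $\kappa\ge0$, and $L$.
2. Compute $\widehat C_x=N^{-1}\sum_iX_i\otimes X_i$ and $\widehat C_y=M^{-1}\sum_jY_j\otimes Y_j$.
3. On $\mathcal H_n$, form $A=\widehat C_x-\alpha\widehat C_y-\kappa\Omega$, where $\Omega\phi_k=(k+1)^{2\beta}\phi_k$.
4. **Return** the projector $\widehat P_{\alpha,\kappa}$ onto $L$ leading eigenfunctions of $A$.

With $\kappa=0$, this is the algorithm of Zhang and Li for mean-zero curves. The penalty is of the type introduced by Rice and Silverman (1991).

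## Theory

Write $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$ for the operator and Hilbert–Schmidt norms. The loss is $\ell(\widehat P)=\|\widehat P-P\|_{\mathcal S}^2$. For $L=1$, it is within a factor of two of the squared, sign-corrected eigenfunction error.

Throughout, $B\ge B_0(\beta,L)$ and $\min(N,M,n)\ge n_0(\beta,L,B)$ for sufficiently large constants $B_0,n_0$. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\beta,L,B$.

Define

$$\Delta(\alpha)=\min\{K/\alpha,\ \alpha^{-q}\},\qquad \bar\rho=\rho+n^{-2\beta}.$$

The quantity $\Delta(\alpha)$ measures the shared variance that a contrast of strength $\alpha$ can fail to remove. The quantity $\bar\rho$ is the overlap after discretization. Noise, overlap and the number of controls each put a ceiling on the useful contrast:

$$\alpha_1=\sqrt{\frac{M}{N\tau}},\qquad 
\alpha_2=\min\left\{\sqrt{\frac K{N\bar\rho}},\ (N\bar\rho)^{-\frac1{1+q}}\right\},\qquad
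\alpha_3=\begin{cases}\infty,&K\le M/4,\\ M^{2\beta+1},&K\ge2M.\end{cases}$$

Here $\alpha_1=\infty$ if $\tau=0$, and $\alpha_2$ is the solution of $\Delta(\alpha)/\alpha=N\bar\rho$. Put $\alpha_0=\max\{1,\min(\alpha_1,\alpha_2,\alpha_3)\}$ and

$$\psi=\frac{\Delta(\alpha_0)}{N}+\frac{\tau+\rho}{M}+\Big(\frac\tau N\Big)^{q}+n^{-2\beta}.\tag{2}$$

Our first result applies to every estimator.

**Theorem 1.** *Suppose that $K\le M/4$ or $K\ge2M$. Then*

$$\inf_{\widehat P}\ \sup_{\mathcal P(K,\rho)}\ \mathbb P\big(\ell(\widehat P)\ge c\psi\big)\ge c.$$

The next theorem bounds the error of Algorithm 1 as a function of the contrast and shows that this lower bound is attained.

**Theorem 2.** *Let $\kappa=(\tau/N)^q$, and let $\alpha\ge1$ satisfy $(\alpha-1)\tau\le1/32$. For each law in $\mathcal P(K,\rho)$ there is an event $\mathcal E$ of probability at least $1-3e^{-c\min(N,M)}$ such that*

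$$\mathbb E\big[\ell(\widehat P_{\alpha,\kappa})\mathbf 1_{\mathcal E}\big]\lesssim\Big(\frac1N+\frac{(\alpha-1)^2\tau}{M}\Big)\Gamma+(\alpha-1)\bar\rho+\frac{\tau+\rho}M+n^{-2\beta},\tag{3}$$

*where $\Gamma=\Delta(\alpha)+M^{-2\beta}\mathbf 1\{K>M/4\}+N\kappa$. If $K\le M/4$ or $K\ge2M$, the right side is at most $C\psi$ at*

$$\alpha_*=\min\{\alpha_0,\ 1+1/(32\tau)\}.$$

Thus $\psi$ is the minimax rate in probability as $N,M\to\infty$. Since $\ell(\widehat P_{\alpha,\kappa})\le2L$ and $\psi\ge n^{-2\beta}$, it is also the order of the minimax expected loss whenever $\min(N,M)\ge C\log n$.

Formula (2) says exactly when the parametric rate can be beaten. As $N,M,n\to\infty$, we have $\psi=o(1/N)$ if and only if

$$N\rho\to0,\qquad Nn^{-2\beta}\to0,\qquad \frac{N\sigma^2}{Mn}\to0.$$

Indeed, these conditions are equivalent to $\alpha_0\to\infty$, and hence to $\Delta(\alpha_0)\to0$. They also control the other terms, because $(\tau/N)^q\le N^{-q}(n^{-2\beta})^{1-q}$.

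The last theorem shows that CFPCA needs a large contrast to realize this gain, with or without the penalty.

**Theorem 3.** *Let $1\le\alpha\le\min(M,n)$ and $0\le\kappa\le n^{-q}$. There is a law in $\mathcal P(K,0)$ under which, with probability at least $1/2$,*

$$\ell(\widehat P_{\alpha,\kappa})\ge c\Big(\frac1N+\frac{\alpha^2\tau}M\Big)\Delta(\alpha).$$

In particular, the default $\alpha=1$ has worst-case error at least of order $N^{-1/2}$, however large $M$ and $n$ are.

## Examples

Table 1 evaluates (2). It reports the unsquared error $\psi^{1/2}$, for comparison with $N^{-1/2}+M^{-1/2}+n^{-1/2}$.

| | Setting | Minimax error | Order of $\alpha_*$ |
|---|---|---|---|
| 1 | $\rho=0$, $\sigma=0$, $K=\infty$, $n^{2\beta}\ge NM^{4\beta+1}$ | $N^{-1/2}M^{-\beta}$ | $M^{2\beta+1}$ |
| 2 | $\rho=0$, $\sigma=1$, $K=\infty$, $N=M=n$, $\beta\ge1$ | $N^{-(3\beta+1)/(4\beta+2)}$ | $\sqrt N$ |
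| 3 | $\rho=0$, $\sigma=1$, $K$ fixed, $N=M=n$, $\beta\ge3/2$ | $N^{-3/4}$ | $\sqrt N$ |
| 4 | $\rho=0$, $\sigma=0$, $K$ fixed, $n^{2\beta}\ge N$ | $N^{-1/4}n^{-\beta/2}$ | $n^\beta/\sqrt N$ |
| 5 | $\rho=B$, $K=\infty$ | $N^{-1/2}+M^{-1/2}+n^{-\beta}$ | $1$ |

Table 1: Consequences of Theorems 1 and 2. In rows 3 and 4, $M\ge4K$ and the constants also depend on $K$.

Row 1 is the example from the Introduction, in which the contributions of the two samples multiply. In rows 2 and 3 the noise ceiling binds, and the optimal contrast is

$$\alpha_1=\frac1\sigma\sqrt{\frac{Mn}N}.$$

This value involves neither $\beta$ nor the shared spectrum. Theorem 3 shows that in these two rows no other order of $\alpha\in[1,N]$ is optimal.

Row 4 shows that the grid can cost much more than the interpolation error $n^{-\beta}$, because orthogonal curves need not look orthogonal once sampled. Row 5 shows that the dependence on $N$ and $M$ in the general bound of Zhang and Li (2025, Theorem 1) is minimax optimal.

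## Discussion

In the orthogonal latent model, the background sample both identifies the foreground-specific components and reduces the error in estimating them. The value $\alpha=1$ suffices for identification, but the reduction requires a diverging contrast. The gain in rate also requires nearly exact orthogonality: it disappears once the overlap reaches order $1/N$. Several questions remain.

**Adaptation:** The tuning in Theorem 2 uses $\beta,\sigma,K,\rho$ and the normalization $\lambda_l\ge1$. We have not determined the cost of choosing it from the data.

**Intermediate ranks:** Bound (3) holds for every $K$, but we do not determine the minimax rate for $M/4<K<2M$.

**Individual components and other designs:** For $L>1$ our results concern the span of the $w_l$ rather than each curve. Non-Gaussian scores, time-varying noise and irregular grids are not covered.

## Supplement

We use two published inequalities.

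*Van Trees inequality* (Van Trees 1968; Gill and Levit 1995). Consider a smooth family of nondegenerate Gaussian laws indexed by $\theta\in[-\delta,\delta]^D$, with Fisher information matrix at most $J$ for all $\theta$. Under the prior density $\prod_k\delta^{-1}\cos^2(\pi\theta_k/(2\delta))$, every estimator satisfies

$$\mathbb E\|\widehat\theta-\theta\|^2\ge\operatorname{tr}\big[(J+\pi^2\delta^{-2}I)^{-1}\big].\tag{4}$$

*Covariance concentration* (Koltchinskii and Lounici 2017). Let $\widehat S$ be the sample covariance of $m$ independent $\mathcal N(0,S)$ vectors, and let $u\ge1$. With probability at least $1-e^{-u}$,

$$\|\widehat S-S\|_{\mathcal L}\le C\|S\|_{\mathcal L}\max(\sqrt\eta,\eta),\qquad \eta=\frac{\operatorname{tr}S/\|S\|_{\mathcal L}+u}{m}.\tag{5}$$

### Proof of Theorem 1

It suffices to prove the bound for each of the four terms of (2) separately. In every construction, $w_l=\phi_{l-1}$ and $\lambda_l=1$ for $2\le l\le L$. These coordinates are independent of the others and carry no information, so we omit them. Every construction has $\mathbb E\|x_1\|_\beta^2$ bounded by a constant depending only on $\beta$ and $L$, and this defines $B_0\ge1$.

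**Step 1: reduction to a cube.** For $\theta\perp\phi_0,\dots,\phi_{L-1}$, take the first specific component of $x_i$ to be $a_i(\phi_0+\theta)$ with $a_i\sim\mathcal N(0,1)$. Then $\lambda_1=1+\|\theta\|^2\ge1$. Let $P_\theta$ be the target. If $\|\theta\|,\|\theta'\|\le1/2$, then

$$\|P_\theta-P_{\theta'}\|_{\mathcal S}^2=2\,\frac{\|\theta-\theta'\|^2+\|\theta\|^2\|\theta'\|^2-\langle\theta,\theta'\rangle^2}{(1+\|\theta\|^2)(1+\|\theta'\|^2)}\ge\|\theta-\theta'\|^2.\tag{6}$$

Identify $V=\operatorname{span}(\phi_L,\dots,\phi_{L+D-1})$ with $\mathbb R^D$, and let $\theta\in[-\delta,\delta]^D$ with $D\delta^2\le1/4$. Given $\widehat P$, let $\widehat\theta$ minimize $\|\widehat P-P_{\widehat\theta}\|_{\mathcal S}$ over the cube. By (6),

$$\|\widehat\theta-\theta\|^2\le\min\{4\ell(\widehat P),\,4D\delta^2\}.$$

Hence, if the Bayes risk for $\theta$ is at least $c_1D\delta^2$, then for some $\theta$,

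$$\mathbb P_\theta\big(\ell(\widehat P)\ge c_1D\delta^2/8\big)\ge c_1/8.\tag{7}$$

**Step 2: a family of laws for the term $\Delta(\alpha_0)/N$.** Set

$$\nu=1/\alpha_0,\qquad D=\min\{K,\lfloor2\alpha_0^{1-q}\rfloor\},\qquad\delta^2=\nu/(8N).\tag{8}$$

Since $1-q=1/(2\beta+1)$, we have

$$\Delta(\alpha_0)\le D\nu\le2\Delta(\alpha_0),\qquad \nu D^{2\beta+1}\le2^{2\beta+1},\qquad\|\theta\|^2\le D\delta^2\le\frac{\Delta(\alpha_0)}{4N}\le\frac14.$$

Also $\alpha_0\le n^{2\beta/(1+q)}$, so $D\le2\sqrt n$ and $V\subset\mathcal H_n$.

In both groups, let the shared curve have the law of

$$z=u-\langle u,\theta\rangle h,\qquad u\sim\mathcal N(0,\nu I_V).\tag{9}$$

Its covariance has rank at most $D\le K$. At least one of the following cases holds. Pick one and choose $h$ accordingly.

- **(a)** If $\alpha_0\ge\alpha_1$, take $h=\phi_0$. Here $\tau>0$ and $M\nu/\tau\le N/\nu$.
- **(b)** If $\alpha_0\ge\alpha_3$, take $h=\phi_0$. Here $K\ge2M$ and $\alpha_0=M^{2\beta+1}$, so $D=2M$.
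- **(c)** If $\alpha_0\ge\alpha_2$, then $\nu\|\theta\|^2\le\Delta(\alpha_0)/(4N\alpha_0)\le\bar\rho/4$. Take $h=0$ if $\rho\ge n^{-2\beta}$, and $h(t)=1+\cos(2\pi nt)$ otherwise.

We check (A3) and (A2). If $h\ne0$, then $\langle h,\phi_0+\theta\rangle=1$, so $P_\theta z=0$. If $h=0$, then $\mathbb E\|P_\theta z\|^2\le\nu\|\theta\|^2\le\rho$.

Both $\|\theta\|_\beta^2$ and $\mathbb E\|u\|_\beta^2$ are at most $\nu D(L+D)^{2\beta}$, which is bounded. The remaining contribution to $\mathbb E\|z\|_\beta^2$ is $\nu\|\theta\|^2\|h\|_\beta^2$. This is at most $1/4$ for $h=\phi_0$, and at most $n^{-2\beta}(1+(3n)^{2\beta})$ for $h=1+\cos(2\pi nt)$. All these laws therefore belong to $\mathcal P(K,\rho)$.

Finally, $1+\cos(2\pi nt)$ vanishes on the grid. Thus $I_nh=\chi\phi_0$, where $\chi=1$ in cases (a) and (b), and $\chi=0$ in case (c).

**Step 3: the information in this family.** Give the statistician the noise-free curves $I_nx_i$, the background variables $u_j'$ from (9), and the responses

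$$\langle Y_j,\phi_0\rangle=-\chi\langle u_j',\theta\rangle+\sqrt\tau\,g_j,\qquad g_j\sim\mathcal N(0,1).$$

The actual data can be generated from these by adding independent noise, so the Bayes risk can only decrease. The background is now a linear regression whose $M\times D$ design matrix $U$ has rows $u_j'$. We condition on $U$, as is standard for random designs (Mourtada 2022). For $\tau>0$, the background has Fisher information $\chi U^\top U/\tau$.

In the coordinates $(\phi_0,V)$, the curve $I_nx_i$ equals $T_\theta g$, with $g$ standard Gaussian and

$$T_\theta=(I+J_\theta)\operatorname{diag}(1,\sqrt\nu I_D),\qquad J_\theta=\begin{pmatrix}0&-\chi\theta^\top\\ \theta&0\end{pmatrix}.$$

Its Fisher information in a direction $v$ is $\frac12\|F+F^\top\|_{\mathcal S}^2\le2\|F\|_{\mathcal S}^2$, where $F=T_\theta^{-1}\partial_vT_\theta$. Since $\|J_\theta\|_{\mathcal L}\le1/2$ and $\nu\le1$,

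$$\|F\|_{\mathcal S}\le2\nu^{-1/2}\|J_v\|_{\mathcal S}\le2\sqrt{2/\nu}\,\|v\|.$$

The foreground information is therefore at most $(16N/\nu)I$. As $16+8\pi^2<100$, inequality (4) gives

$$\mathbb E\|\widehat\theta-\theta\|^2\ge\mathbb E\operatorname{tr}\Big[\Big(\frac{100N}\nu I+\frac\chi\tau U^\top U\Big)^{-1}\Big]\ge\frac{D\nu}{200N}.\tag{10}$$

In case (a), the last step follows from Jensen's inequality and $\mathbb EU^\top U=M\nu I$. In case (b), it follows from $\dim\ker U\ge D/2$. In case (c), it follows from $\chi=0$.

If $\tau=0$, we are in case (b) or (c). Keep $\nu,D,\chi$ fixed and add noise of variance $\tau'>0$ to the responses. The final bound in (10) holds for every $\tau'$. By dominated convergence, it holds at $\tau'=0$ for every bounded continuous estimator. Such estimators are dense in $L^2$ of the law of the enlarged data, so it holds for all estimators.

Now (7) and (10) give the term $\Delta(\alpha_0)/N$.

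**Step 4: the term $(\tau+\rho)/M$.** Put $\rho'=\rho/B\le\min(1,\rho)$ and $v=\tau+\rho'$. We may assume $v>0$. In the plane spanned by $\phi_0$ and $\phi_L$, take

$$w_1=\cos\omega\,\phi_0+\sin\omega\,\phi_L,\qquad\lambda_1=1,\qquad\operatorname{Cov}(z)=(1+\rho')I_2-w_1\otimes w_1.$$

The overlap is $\rho'$, and the foreground law does not depend on $\omega$. The Kullback–Leibler divergence between the background samples at angles $0$ and $\omega$ is $M\sin^2\omega/(2v(1+v))$.

Choose $\sin^2\omega=v/(4M)$. By Pinsker's inequality, the total variation distance is at most $1/4$. The two targets have squared distance $2\sin^2\omega$. Under one of the two laws, therefore, $\ell(\widehat P)\ge v/(8M)$ with probability at least $3/8$.

**Step 5: the terms $n^{-2\beta}$ and $(\tau/N)^q$.** These two terms are classical in functional data analysis (Hall, Müller, and Wang 2006; Cai and Yuan 2011). We include the short arguments for our class. Set $z=0$.

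Since $\phi_n$ vanishes on the grid, $\theta=\pm n^{-\beta}\phi_n$ give identical data laws, and both have bounded $\beta$-norm. By (6), one of them has $\ell(\widehat P)\ge n^{-2\beta}$ with probability at least $1/2$.

We may now assume $(\tau/N)^q\ge(n/2)^{-2\beta}$. Take $D=\lfloor(N/\tau)^{1-q}\rfloor\le n/2$ and $\delta^2=\tau/(4N)$. Then $V\subset\mathcal H_n$, the norm $\|\theta\|_\beta$ is bounded on the cube, and $D\delta^2\le1/4$. Even with the $a_i$ revealed, the Fisher information is $(N/\tau)I$. By (4), the Bayes risk is at least $cD\delta^2\asymp(\tau/N)^q$, and (7) completes the proof. ∎

### Two Lemmas

For large $\alpha$, the perturbation $\alpha(\widehat C_y-C_y)$ can exceed the eigengap. We therefore use a weighted form of the curvature argument of Vu and Lei (2013).

**Lemma 1.** *Let $A$ be symmetric on a finite-dimensional space $W\oplus W^\perp$, with blocks $A_{ij}$ and $\dim W=L$. Suppose that $A_{11}\succeq\frac12I$ and $\frac12I-A_{22}\succeq\frac14R$, where $R\succeq I$. Then a projector $\widehat P$ onto $L$ leading eigenvectors satisfies*

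$$\|\widehat P-P_W\|_{\mathcal S}^2\le128\,\|R^{-1/2}A_{21}\|_{\mathcal S}^2.$$

*Proof.* Let the orthonormal eigenvectors be the columns of a matrix with blocks $V_1,V_2$. Optimality gives

$$\operatorname{tr}A_{11}\le\operatorname{tr}(V_1^\top A_{11}V_1)+2\operatorname{tr}(V_2^\top A_{21}V_1)+\operatorname{tr}(V_2^\top A_{22}V_2).$$

The matrix $I-V_1V_1^\top$ is positive semidefinite with trace $\|V_2\|_{\mathcal S}^2$. Hence

$$\tfrac14\|R^{1/2}V_2\|_{\mathcal S}^2\le2\operatorname{tr}(V_2^\top A_{21}V_1)\le2\|R^{1/2}V_2\|_{\mathcal S}\|R^{-1/2}A_{21}\|_{\mathcal S}.$$

The claim follows from $\|\widehat P-P_W\|_{\mathcal S}^2=2\|V_2\|_{\mathcal S}^2\le2\|R^{1/2}V_2\|_{\mathcal S}^2$. ∎

For $S\succeq0$, let $T_r(S)$ be the sum of its eigenvalues after the largest $r$. Equivalently, $T_r(S)$ is the minimum of $\operatorname{tr}(S(I-\Pi))$ over projectors $\Pi$ of rank at most $r$. The next lemma adds a ridge penalty to the randomized range-finder argument of Halko, Martinsson, and Tropp (2011).

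**Lemma 2.** *Let $\widehat S$ be the sample covariance of $M\ge4$ independent $\mathcal N(0,S)$ vectors in finite dimension. For $b>0$ and every integer $0\le r\le M/4$,*

$$\mathbb E\operatorname{tr}\big[(S+\widehat S)(I+b\widehat S)^{-1}\big]\le3\big(r/b+T_r(S)\big).$$

*Proof.* We may assume that $r$ is at most the dimension. Since $x/(1+bx)\le\min(1/b,x)$, the part involving $\widehat S$ is at most $r/b+\mathbb ET_r(\widehat S)\le r/b+T_r(S)$.

For the other part, diagonalize $S$ with decreasing eigenvalues. Write the data matrix as $S^{1/2}Z$, where $Z$ is standard Gaussian with $M$ columns. For an independent vector $v=S^{1/2}g$ with the same law as the data,

$$\langle v,(I+b\widehat S)^{-1}v\rangle=\min_{d\in\mathbb R^M}\Big\{\|S^{1/2}(g-Zd)\|^2+\frac Mb\|d\|^2\Big\}.$$

Let $Z_1,g_1$ be the first $r$ rows of $Z,g$. Choose $d=Z_1^\top(Z_1Z_1^\top)^{-1}g_1$, or $d=0$ if $r=0$. The mean of the inverse Wishart distribution gives

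$$\mathbb E\|d\|^2=\frac r{M-r-1}\le\frac{2r}M\le1.$$

The first $r$ coordinates of $g-Zd$ vanish, and the other rows of $Z$ and $g$ are independent of $d$. The expected objective is thus at most $(1+\mathbb E\|d\|^2)T_r(S)+2r/b\le2(T_r(S)+r/b)$. ∎

### Proof of Theorem 2

**Step 1: discretization.** On the grid, each $\phi_j$ with $j\ge n$ either vanishes or equals $c_j\phi_k$. In the second case $|c_j|\le\sqrt2$, $k<n$ and $j\equiv\pm k\pmod{2n}$. For fixed $k$, the sum of $(j+1)^{-2\beta}$ over these $j$ is $O(n^{-2\beta})$. Applying Cauchy–Schwarz to each coefficient gives

$$\|I_nf-f\|\lesssim n^{-\beta}\|f\|_\beta,\qquad\|I_nf\|_\beta\lesssim\|f\|_\beta.\tag{11}$$

Let $\widetilde w_l=I_nw_l$, let $W$ be their span, and let $\widetilde P$ project onto $W$. For $n\ge n_0$, their Gram matrix is within $1/8$ of the identity in operator norm. Write $C_x,C_y$ for the covariances of $X_1,Y_1$, whose traces are bounded. Then

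$$\Lambda:=C_x-C_y=\sum_l\lambda_l\widetilde w_l\otimes\widetilde w_l\succeq\tfrac78\widetilde P,\qquad\|\widetilde P-P\|_{\mathcal S}^2=2\sum_l\|(I-\widetilde P)w_l\|^2\lesssim n^{-2\beta}.\tag{12}$$

Take blocks with respect to $\mathcal H_n=W\oplus W^\perp$, and put $Q=I-\widetilde P$. From (11), (12) and the identity $\widetilde PI_nz=Pz+(\widetilde P-P)z+\widetilde P(I_nz-z)$, we obtain

$$\mathbb E\|\widetilde PI_nz_1\|^2\le C_1\bar\rho,\qquad\operatorname{tr}\Omega_{11}\le\tfrac87\sum_l\|\widetilde w_l\|_\beta^2\lesssim1.\tag{13}$$

Let $\Sigma$ be the covariance of $I_nz_1$. Projecting onto the first $r$ basis functions shows that $T_r(\Sigma)\lesssim(r+1)^{-2\beta}$. Moreover, $T_r(\Sigma)=0$ for $r\ge K$.

**Step 2: reduction to the off-diagonal block.** Put $b=\alpha-1$. If $C_1b\bar\rho>1/32$, then (3) follows from $\ell\le2L$. Otherwise,

$$b\|(C_y)_{11}\|_{\mathcal L}\le b(\tau+C_1\bar\rho)\le1/16.$$

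Let $E_x=\widehat C_x-C_x$ and $E_y=\widehat C_y-C_y$. Let $\mathcal E$ be the event that $E_x$, $E_y$ and $b(E_y)_{11}$ all have operator norm at most $1/16$. The vectors $X_i$, $Y_j$ and $\sqrt b\,\widetilde PY_j$ have covariances of bounded trace. Applying (5) to each, with $u=c\min(N,M)$, gives the stated bound on $\mathbb P(\mathcal E)$.

Define

$$S=(C_x)_{22}=(C_y)_{22},\qquad\widehat S=(\widehat C_y)_{22},\qquad R=I+\kappa\Omega_{22}+b\widehat S.$$

We have $A=\Lambda+E_x-E_y-b\widehat C_y-\kappa\Omega$, and $\kappa\|\Omega_{11}\|_{\mathcal L}\le1/8$ when $n_0$ is large. On $\mathcal E$, therefore,

$$A_{11}\succeq\big(\tfrac78-\tfrac18-\tfrac18-\tfrac18\big)I=\tfrac12I,\qquad\tfrac12I-A_{22}\succeq\tfrac38I+\kappa\Omega_{22}+b\widehat S\succeq\tfrac14R.$$

By Lemma 1 and (12), it remains to bound $\mathbb E\|R^{-1/2}A_{21}\|_{\mathcal S}^2$, where

$$A_{21}=(E_x)_{21}-(E_y)_{21}-b(\widehat C_y)_{21}-\kappa\Omega_{21}.\tag{14}$$

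The expectations below are not restricted to $\mathcal E$.

**Step 3: the shared variance left by the contrast.** We claim that

$$\mathbb E\operatorname{tr}\big[R^{-1}(S+\widehat S)\big]\lesssim\Gamma.\tag{15}$$

Let $G=(I+\kappa\Omega_{22})^{-1}$ and apply Lemma 2 to the vectors $G^{1/2}QY_j$. Their covariance is $G^{1/2}Q\Sigma QG^{1/2}+\tau G$. Since $G^{1/2}Q$ is a contraction, the left side of (15) is at most

$$3\big(r/b+T_r(\Sigma)+\tau\operatorname{tr}G\big).$$

For $r=0$ the term $r/b$ is omitted, and the bound then holds for $b=0$ as well.

By eigenvalue interlacing, the $k$th smallest eigenvalue of $\Omega_{22}$ is at least $k^{2\beta}$. Hence, for $\tau>0$,

$$\tau\operatorname{tr}G\le\tau\int_0^\infty\frac{dx}{1+\kappa x^{2\beta}}\lesssim\tau\kappa^{-1/(2\beta)}=N\kappa.$$

For $\tau=0$ this term vanishes.

If $\alpha\le2$, take $r=0$ and use $\Delta(\alpha)\ge1/2$. If $\alpha>2$, take $r=\min\{K,\lfloor\alpha^{1-q}\rfloor,\lfloor M/4\rfloor\}$, so that $r/b\le2\Delta(\alpha)$. There are three possibilities.

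- If $r=K$, then $T_r(\Sigma)=0$.
- If $r=\lfloor\alpha^{1-q}\rfloor<K$, then $T_r(\Sigma)\lesssim\alpha^{-q}=\Delta(\alpha)$.
- If $r=\lfloor M/4\rfloor<K$, then $K>M/4$ and $T_r(\Sigma)\lesssim M^{-2\beta}$.

This proves (15).

**Step 4: the four terms of (14).** Centered Gaussian vectors satisfy $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$, and hence $\mathbb E[\|v\|^2\|v'\|^2]\le3\,\mathbb E\|v\|^2\,\mathbb E\|v'\|^2$. Since $R$ is independent of the foreground, conditioning on it gives

$$\mathbb E\|R^{-1/2}(E_x)_{21}\|_{\mathcal S}^2\le\frac1N\mathbb E\big[\|\widetilde PX_1\|^2\|R^{-1/2}QX_1\|^2\big]\le\frac{3\operatorname{tr}C_x}N\,\mathbb E\operatorname{tr}(R^{-1}S)\lesssim\frac\Gamma N.$$

For the second term, $R\succeq I$ and (13) give

$$\mathbb E\|R^{-1/2}(E_y)_{21}\|_{\mathcal S}^2\le\frac3M(L\tau+C_1\bar\rho)\operatorname{tr}C_y\lesssim\frac{\tau+\bar\rho}M.$$

For the third term, let $U$ and $Z$ be the matrices with rows $QY_j$ and $\widetilde PY_j$, in orthonormal coordinates. Put $H=(b/M)UR^{-1}U^\top$. Since $R\succeq(b/M)U^\top U$, we have $0\preceq H\preceq I$. Also

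$$b^2\|R^{-1/2}(\widehat C_y)_{21}\|_{\mathcal S}^2=\frac bM\operatorname{tr}(Z^\top HZ),\qquad\operatorname{tr}H=b\operatorname{tr}(R^{-1}\widehat S).$$

Split $Z=Z'+Z''$, where $Z'$ has rows $\widetilde PI_nz_j'$ and $Z''$ has rows $\widetilde P\xi_j'$. The noise is isotropic Gaussian, so $Z''$ is independent of $U$ and hence of $H$. By (13) and (15),

$$\frac bM\mathbb E\operatorname{tr}(Z^\top HZ)\le\frac{2b}M\big(\mathbb E\|Z'\|_{\mathcal S}^2+L\tau\,\mathbb E\operatorname{tr}H\big)\lesssim b\bar\rho+\frac{b^2\tau}M\Gamma.$$

For the fourth term, $R\succeq\kappa\Omega_{22}$ and positivity of the Schur complement of $\Omega$ give

$$\kappa^2\|R^{-1/2}\Omega_{21}\|_{\mathcal S}^2\le\kappa\operatorname{tr}(\Omega_{12}\Omega_{22}^{-1}\Omega_{21})\le\kappa\operatorname{tr}\Omega_{11}\lesssim\frac\Gamma N.$$

Adding the four bounds and the error in (12) proves (3).

**Step 5: the choice $\alpha_*$.** If $\alpha_*<\alpha_0$, then $\Delta(\alpha_*)\le(32\tau)^q\lesssim N\kappa$. If $K\ge2M$, then $\alpha_0^{1-q}\le M\le K$, so $\Delta(\alpha_0)=\alpha_0^{-q}\ge M^{-2\beta}$. In all cases, $\Gamma\lesssim\Delta(\alpha_0)+N\kappa$.

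If $\alpha_*=1$, the terms of (3) containing $\alpha-1$ vanish. Otherwise $\alpha_*\le\alpha_0\le\min(\alpha_1,\alpha_2)$, which gives $\alpha_*^2\tau/M\le1/N$ and $\alpha_*\bar\rho\le\Delta(\alpha_0)/N$. In both cases the right side of (3) is at most $C\psi$. ∎

### Proof of Theorem 3

Use the law in (8) and (9), with $\alpha$ in place of $\alpha_0$ and $\theta=0$. Thus $w_l=\phi_{l-1}$, $\lambda_l=1$, and $z\sim\mathcal N(0,\nu I_V)$ with $\nu=1/\alpha$. This law belongs to $\mathcal P(K,0)$. Since $\alpha\le n$, we have $D\le2\sqrt n$ and $V\subset\mathcal H_n$.

Let $\Pi$ project onto $V$, and write $\widehat P=\widehat P_{\alpha,\kappa}$. The operator $A$ commutes with $\widehat P$, while $P\phi_0=\phi_0$ and $\Pi P=0$. Therefore

$$\Pi A\phi_0=\Pi A(P-\widehat P)\phi_0-\Pi(P-\widehat P)A\phi_0,$$

which implies

$$\|\Pi A\phi_0\|\le\big(\|A\Pi\|_{\mathcal L}+\|A\phi_0\|\big)\,\ell(\widehat P)^{1/2}.\tag{16}$$

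By (5), with probability at least $3/4$ we have $\|\widehat C_x\|_{\mathcal L}\lesssim1$ and

$$\|\widehat C_y\|_{\mathcal L}\lesssim\nu+\tau+\frac{D\nu+\sigma^2}M\lesssim\frac1\alpha.$$

Also $\kappa(L+D)^{2\beta}\lesssim n^{-q}\alpha^q\le1$. On this event, the factor in parentheses in (16) is bounded.

Since $\Pi\Omega\phi_0=0$,

$$\Pi A\phi_0=\frac1N\sum_i\langle X_i,\phi_0\rangle\Pi X_i-\frac\alpha M\sum_j\langle Y_j,\phi_0\rangle\Pi Y_j.$$

The vectors $\Pi X_i$ and $\Pi Y_j$ are independent $\mathcal N(0,(\nu+\tau)I_V)$ and are independent of the scalar coefficients. Hence $\|\Pi A\phi_0\|^2$ has the law of

$$(\nu+\tau)\,\chi_D^2\left[\frac{(1+\tau)\chi_N^2}{N^2}+\frac{\alpha^2\tau\chi_M^2}{M^2}\right],$$

with independent chi-squared variables. There is an absolute constant $c_2>0$ such that $\mathbb P(\chi_k^2<c_2k)\le1/12$ for all $k\ge1$. With probability at least $3/4$, therefore,

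$$\|\Pi A\phi_0\|^2\ge c_2^2D\nu\Big(\frac1N+\frac{\alpha^2\tau}M\Big).$$

Both events hold together with probability at least $1/2$. Combining (16) with $D\nu\ge\Delta(\alpha)$ proves the theorem. ∎
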